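# A Short Convergence Proof for the Inexact Newton Method of Xu and Glover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Glover studied an inexact Newton method for locally Lipschitz equations whose iterates are points of differentiability. We give a short, self-contained proof of their convergence theorems at a solution where the mapping is semismooth and its weak Jacobian is nonsingular. One integration along almost every ray leads from the limit definition of semismoothness to an inequality for a single step. This step estimate yields local linear convergence for small forcing terms, the characterization of superlinear convergence, and the same results for consistent finite differences. It also shows that a sequence converges to such a solution if it accumulates there and its linear residuals tend to zero. Neither directional derivatives nor the calculus of generalized Jacobians is needed.

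**Key Words.** Nonsmooth equations, weak Jacobians, semismooth mappings, inexact Newton methods, superlinear convergence, global convergence.

## 1. Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^n$ is locally Lipschitz. Xu and Glover (Ref. 1) proposed solving (1) by inexact Newton steps that end at points where $F$ is differentiable. Their central result, Theorem 3.1, concerns a solution $x^*$ at which $F$ is semismooth and the weak Jacobian is nonsingular. It states that the method converges linearly from all nearby points of differentiability if the forcing terms are small. They also characterized superlinear convergence and treated a finite-difference version and a global version.

This work builds on the nonsmooth Newton methods of Kummer (Ref. 2), Qi and Sun (Ref. 3), and Qi (Ref. 4), and on the inexact methods of Refs. 5–6. Closely related local theorems are due to Martínez and Qi (Ref. 7) and Facchinei and Kanzow (Ref. 8); see also Theorem 7.5.5 of Ref. 9 and Theorem 5 of Ref. 10.

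The substance of these local theorems is an estimate for the linearization error of a semismooth mapping. Ref. 1 quotes the necessary results from Ref. 3, while Ref. 10 takes the estimate as the definition. The route in Ref. 3 has three stages:

- The directional derivative $F'(x^*,\cdot)$ is constructed from Clarke's mean value theorem and Carathéodory's theorem.
- The generalized Jacobians near $x^*$ are compared with this derivative through a chain of equivalent conditions.
- The increment of $F$ is compared with the same derivative.

The purpose of this paper is to shorten the whole argument, from the definition to the theorems. There are two simplifications. First, one integration replaces the three stages above (Lemma 2.1). Second, the global theorem follows from the same inequality as the local one. The proof in Ref. 1 needs an error bound, a representation of the directional derivative by a generalized Jacobian, a bound on the steps, and a trapping set that relies on the monotonicity of $\|F(x_k)\|$. All of these disappear. We also do not need the usual alternative, which is to show that $x^*$ is an isolated limit point and apply a lemma such as Lemma 4.10 of Ref. 11.

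We should make clear what is borrowed. The statement of Lemma 2.1 is due to Qi and Sun. Selecting good segments by the Fubini theorem is a classical device, used by Clarke (Ref. 12). Sun and Sun (Ref. 13) observed that such estimates need only be checked at points of differentiability. The identity (9) below is the standard one of inexact Newton theory, and we claim no improvement on that piece of algebra. Treating residuals as disturbances of a contraction is the viewpoint of input-to-state stability; see Ref. 14. Our contribution is the direct proof of Lemma 2.1 and the reduction of all the theorems to one step estimate.

Three points in the printed statements of Ref. 1 need correction. The definition of semismoothness contains a misprint, and we use the standard definition, with which Ref. 1 declares its own to be equivalent. The existence of a step requires a positive forcing term. The decrease parameter of the global method must also be positive. Example 6.1 and Remarks 3.1 and 5.2 show that these corrections are necessary.

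Section 2 proves the step estimate. Sections 3, 4, and 5 treat the local, finite-difference, and global methods. Section 6 contains the example.

## 2. Weak Jacobian and the Step Estimate

We use the Euclidean norm and its induced matrix norm, and $S(x,\delta)$ is the open ball with center $x$ and radius $\delta$. Let $D_F$ be the set on which $F$ is differentiable, and let $JF(x)$ be the Jacobian at $x\in D_F$. We write $L$ for a Lipschitz constant of $F$ near the solution $x^*$. Thus, near $x^*$,

$$\|F(x)\|\le L\|x-x^*\|,\qquad \|JF(x)\|\le L\quad (x\in D_F). \tag{2}$$

Besides compactness, we use three classical facts:

- the Rademacher theorem, by which $R^n\setminus D_F$ lies in a Borel set $N$ of measure zero, so that $D_F$ is dense;
- the Fubini theorem;
- the fact that a Lipschitz function of one real variable is the integral of its derivative.

**Definition 2.1.** The weak Jacobian $WF(x)$ is the set of all limits of sequences $JF(x_i)$ with $x_i\in D_F$ and $x_i\to x$. It is called nonsingular if all its elements are nonsingular.

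As the cluster set of a locally bounded function, $WF(x)$ is nonempty and compact. It contains $JF(x)$ when $x\in D_F$. Its convex hull is Clarke's generalized Jacobian $\partial F(x)$.

**Definition 2.2.** The mapping $F$ is semismooth at $x$ if, for every $h\in R^n$, the limit

$$\lim_{V\in WF(x+th'),\ h'\to h,\ t\downarrow 0}Vh' \tag{3}$$

exists.

The definition in Ref. 3, which extends that of Mifflin (Ref. 15), has $\partial F$ in place of $WF$ and therefore implies this one.

**Lemma 2.1.** If $F$ is semismooth at $x^*$, then

$$F(x)-F(x^*)-JF(x)(x-x^*)=o(\|x-x^*\|),\qquad \text{as } x\to x^*,\ x\in D_F. \tag{4}$$

**Proof.** After translations, $x^*=0$ and $F(0)=0$. Fix $\epsilon>0$ and a unit vector $u$, and let $g$ be the limit (3) for $h=u$. There is $\rho>0$ such that

$$\|JF(tv)v-g\|\le\epsilon,\qquad \text{if } 0<t<\rho,\ v\in S(u,\rho),\ tv\in D_F. \tag{5}$$

For each $t>0$, we have $tv\notin N$ for almost every $v$. By the Fubini theorem, almost every $v$ satisfies $tv\notin N$ for almost every $t>0$. For such a $v\in S(u,\rho)$, the Lipschitz function $t\mapsto F(tv)$ on $[0,\rho]$ has derivative $JF(tv)v$ almost everywhere. Integrating (5) gives

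$$\|F(tv)-tg\|\le\epsilon t,\qquad 0<t<\rho. \tag{6}$$

By continuity, (6) holds for every $v\in S(u,\rho)$. Hence, whenever (5) applies,

$$\|F(tv)-JF(tv)\,tv\|\le 2\epsilon t.$$

Finitely many of the balls $S(u,\rho)$ cover the unit sphere. If $x\in D_F$ is nonzero and $\|x\|$ is less than all their radii, take $t=\|x\|$ and $v=x/t$ to obtain $\|F(x)-JF(x)x\|\le2\epsilon\|x\|$. □

When $WF(x^*)$ is nonsingular, we put

$$C_*=\max\{\|V^{-1}\|:V\in WF(x^*)\}.$$

**Proposition 2.1.** Let $x^*$ solve (1), with $F$ semismooth at $x^*$ and $WF(x^*)$ nonsingular. Given $C>C_*$ and $\epsilon>0$, there is $\delta>0$ with the following property. If $x\in S(x^*,\delta)\cap D_F$ and $\|A-JF(x)\|<\delta$, then the matrix $A$ is nonsingular,

$$\|A^{-1}\|\le C,\qquad \|F(x)-A(x-x^*)\|\le\epsilon\|x-x^*\|, \tag{7}$$

and, for every $y\in R^n$,

$$\|y-x^*\|\le C\|F(x)+A(y-x)\|+C\epsilon\|x-x^*\|. \tag{8}$$

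**Proof.** If $x_i\to x^*$ in $D_F$ and $A_i-JF(x_i)\to0$, then by (2) a subsequence of $\{A_i\}$ tends to some $V\in WF(x^*)$. Along it, $A_i$ is eventually nonsingular and $\|A_i^{-1}\|\to\|V^{-1}\|<C$. So nonsingularity and the first bound in (7) cannot fail for every $\delta$. The second bound follows from Lemma 2.1 for sufficiently small $\delta\le\epsilon/2$. Finally, (8) follows from (7) on solving the identity

$$F(x)+A(y-x)=A(y-x^*)+[F(x)-A(x-x^*)] \tag{9}$$

for $y-x^*$. □

## 3. Inexact Generalized Newton Method

The following is Algorithm 3.2 of Ref. 1.

**Algorithm 3.1.**

Step 0. Choose $x_0\in D_F$ and put $k=0$.

Step 1. Terminate if $F(x_k)=0$.

Step 2. With $A_k=JF(x_k)$, choose a forcing term $\eta_k\in[0,1)$ and a point $x_{k+1}\in D_F$ such that

$$r_k:=F(x_k)+A_k(x_{k+1}-x_k)\quad\text{satisfies}\quad\|r_k\|\le\eta_k\|F(x_k)\|. \tag{10}$$

Step 3. Increase $k$ by one and return to Step 1.

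From now on, we write $e_k=x_k-x^*$.

**Theorem 3.1.** Let $x^*$ solve (1), with $F$ semismooth at $x^*$ and $WF(x^*)$ nonsingular. Let $\eta_{\max}>0$ and $t$ satisfy $\eta_{\max}LC_*<t<1$. Then, there is $\delta>0$ such that the following holds for Algorithm 3.1 with $x_0\in S(x^*,\delta)\cap D_F$ and $\eta_k\le\eta_{\max}$. Step 2 can always be carried out when $\eta_k>0$, and every step satisfies

$$\|x_{k+1}-x^*\|\le t\|x_k-x^*\|. \tag{11}$$

The iterates terminate at $x^*$ or converge linearly to $x^*$.

**Proof.** Choose $C>C_*$ and $\epsilon>0$ with $C(\eta_{\max}L+\epsilon)\le t$. Take $\delta$ from Proposition 2.1, small enough for (2) to hold on $S(x^*,\delta)$. Suppose that $x_k\in S(x^*,\delta)\cap D_F$.

If $F(x_k)=0$, then (8) with $y=x=x_k$ and $A=JF(x_k)$ gives $\|e_k\|\le C\epsilon\|e_k\|$. Since $C\epsilon<1$, we have $x_k=x^*$.

Otherwise, for $\eta_k>0$, the set

$$\{y:\|F(x_k)+A_k(y-x_k)\|<\eta_k\|F(x_k)\|\}$$

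is open and contains $x_k-A_k^{-1}F(x_k)$. It therefore meets the dense set $D_F$, so a step exists. For any step satisfying (10), inequalities (8) and (2) give

$$\|e_{k+1}\|\le C\|r_k\|+C\epsilon\|e_k\|\le C(\eta_{\max}L+\epsilon)\|e_k\|\le t\|e_k\|.$$

Thus $x_{k+1}\in S(x^*,\delta)\cap D_F$, and induction finishes the proof. □

**Remark 3.1.** Ref. 1 assumes that $t:=\eta_{\max}(L+2)C<1$, where $C$ bounds $\|JF(x)^{-1}\|$ near $x^*$. Any such $C$ is at least $C_*$, so Theorem 3.1 covers that range with the same rate $t$. A threshold of our form appears in Ref. 10 for Clarke's Jacobian. A step need not exist when $\eta_k=0$: for $F(x)=\max\{x,2x\}$, the exact Newton step ends at $0\notin D_F$.

**Theorem 3.2.** Let $x^*$ solve (1), with $F$ semismooth at $x^*$ and $WF(x^*)$ nonsingular. Suppose that Algorithm 3.1 generates an infinite sequence converging to $x^*$. Then, $\|e_{k+1}\|=o(\|e_k\|)$ if and only if $\|r_k\|=o(\|F(x_k)\|)$.

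**Proof.** Put $w_k=F(x_k)-A_ke_k$. By (2) and (7), both $A_k$ and $A_k^{-1}$ are bounded for large $k$, and $\|w_k\|=o(\|e_k\|)$. By (9),

$$F(x_k)=A_ke_k+w_k,\qquad r_k=A_ke_{k+1}+w_k.$$

The first equality shows that $\|F(x_k)\|/\|e_k\|$ eventually lies between two positive constants. The second shows that $\|r_k\|=o(\|e_k\|)$ if and only if $\|e_{k+1}\|=o(\|e_k\|)$. □

## 4. Finite Difference Approximations

Algorithm 4.1 of Ref. 1 uses a difference matrix $A(x_k,h_k)$ in place of the Jacobian. Its hypotheses are strong consistency,

$$\|A(x,h)-JF(x)\|\le M_1\|h\|$$

for $x\in D_F$ near $x^*$ and small admissible $h$, together with $\|h_k\|\le M_2\|F(x_k)\|$. As in the proof in Ref. 1, the constants do not depend on $k$. With $A_k=A(x_k,h_k)$ and $M=M_1M_2$, these hypotheses give a neighborhood $U$ of $x^*$ such that

$$\|A_k-JF(x_k)\|\le M\|F(x_k)\|,\qquad\text{whenever } x_k\in U. \tag{12}$$

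**Theorem 4.1.** Theorems 3.1 and 3.2 remain true if Step 2 of Algorithm 3.1 uses any matrices $A_k$ satisfying (12).

**Proof.** Near $x^*$, (2) and (12) give $\|A_k-JF(x_k)\|\le ML\|e_k\|$. Hence $A_k$ is bounded, and Proposition 2.1 applies with $A=A_k$ once $x_k$ lies in a sufficiently small ball about $x^*$. The two proofs use nothing else about $A_k$. □

This contains Theorems 4.1 and 4.2 of Ref. 1, which assume the more restrictive bound $2\eta_{\max}(L+2)C<1$.

## 5. Global Inexact Newton Method

The following is Algorithm 5.2 of Ref. 1, which is modeled on Ref. 6.

**Algorithm 5.1.** Fix $\sigma\in(0,1)$. Run Algorithm 3.1, requiring in Step 2 also that

$$\|F(x_{k+1})\|\le[1-\sigma(1-\eta_k)]\,\|F(x_k)\|. \tag{13}$$

**Theorem 5.1.** Let $\{x_k\}\subset D_F$ satisfy

$$F(x_k)\to0,\qquad r_k:=F(x_k)+JF(x_k)(x_{k+1}-x_k)\to0.$$

If $x^*$ is a limit point of $\{x_k\}$ at which $F$ is semismooth and $WF(x^*)$ is nonsingular, then $F(x^*)=0$ and $x_k\to x^*$.

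**Proof.** By continuity, $F(x^*)=0$. Apply Proposition 2.1 with any $C>C_*$ and $\epsilon=1/(2C)$. It gives

$$\|e_{k+1}\|\le C\|r_k\|+\tfrac12\|e_k\|,\qquad\text{whenever }\|e_k\|<\delta.$$

Given $\rho\in(0,\delta]$, choose $m$ such that $\|e_m\|<\rho$ and $C\|r_k\|\le\rho/2$ for all $k\ge m$. By induction, $\|e_k\|<\rho$ for all $k\ge m$. □

**Remark 5.1.** Theorem 5.1 of Ref. 1 assumes $F(x_k)\to0$ and $\|r_k\|\le\eta\|F(x_k)\|$, which imply $r_k\to0$. It also assumes that $\|F(x_k)\|$ is nonincreasing and that the whole of $\partial F(x^*)$ is nonsingular. Neither is needed here. For instance, $F(x)=|x|$ has $WF(0)=\{-1,1\}$, although $0\in\partial F(0)$.

**Theorem 5.2.** Suppose that Algorithm 5.1 generates an infinite sequence with $\sum_k(1-\eta_k)=\infty$. Then, $F(x_k)\to0$. If $x^*$ is a limit point at which $F$ is semismooth and $WF(x^*)$ is nonsingular, then $F(x^*)=0$ and $x_k\to x^*$.

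**Proof.** By (10), (13), and the inequality $1-a\le e^{-a}$,

$$\|r_k\|\le\|F(x_k)\|\le\|F(x_0)\|\exp\Big[-\sigma\sum_{j<k}(1-\eta_j)\Big]\to0.$$

Now apply Theorem 5.1. □

**Remark 5.2.** As in Ref. 1, the theorem assumes that the algorithm does not break down. The value $\sigma=0$, formally allowed there, must be excluded. Indeed, Newton's method for $\arctan x=0$ has a cycle $a,-a,a,\dots$ with $a\ne0$, which satisfies (10) and (13) with $\eta_k=\sigma=0$.

## 6. Example

Definition 2.3 of Ref. 1 is printed with $WF(x+th)$ where (3) has $WF(x+th')$. The following example, which is not used in the proofs, shows that the local theorem would be false under that literal reading.

**Example 6.1.** Let $\theta$ be a smooth nondecreasing function on $[0,\infty)$, equal to $1/2$ near $0$ and to $1$ on $[1,\infty)$. Put $\psi(z)=\theta(\|z\|)z$ for $z\in R^2$. The Jacobians of $\psi$ are uniformly bounded and symmetric, with eigenvalues at least $1/2$.

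Let $p_j=(2^{-j},4^{-j})$ for $j\ge1$. Take closed disks centered at $\pm p_j$, so small that they avoid the origin and no line through the origin meets disks with different indices $j$. On a disk with center $p$ and radius $\rho$, define

$$F(x)=p+\rho\,\psi((x-p)/\rho),$$

and let $F(x)=x$ elsewhere.

Then $F$ is Lipschitz and smooth away from the origin, $F(0)=0$, and $WF(0)$ is nonsingular. On each line through the origin, $WF=\{I\}$ at all nonzero points sufficiently close to the origin. Hence the limit printed in Ref. 1 exists and equals $h$.

However, $F(\pm p_j)=\pm p_j$ and $JF(\pm p_j)=I/2$. The exact Newton iteration therefore alternates between $p_j$ and $-p_j$, and these starting points are arbitrarily close to the solution.
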